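# Age of Information Optimization over Arbitrarily Varying Channels: Redraw with Probability One over the Age

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends updates over one of $N$ channels per slot and learns only whether each transmission succeeded. The channels may vary arbitrarily but do not react to the scheduler. Because the Age of Information (AoI) remembers past decisions, changing channels can carry a hidden cost, and the general remedy of batching gives regret $T^{2/3}$. We show that this cost vanishes exactly when the scheduler redraws its channel-selection rule with probability one over the current age. If every transmission succeeds with conditional probability at least $\mu$, the resulting regret against the best fixed channel is at most $6\sqrt{N(1-\mu)T/\mu^3}$. For large $T$ this is optimal up to a universal constant, even on i.i.d. channels. Knowing the current age is necessary: with two channels, $\mu=1/4$ and acknowledgements one slot late, the minimax regret is $T^{2/3}$ up to a logarithm. We then add side information, without a channel model. Suppose that $j$ consecutive failures have conditional probability $O(q^j)$, and that the benchmark class of rules has polynomial size. The regret is $\tilde O(\sqrt T)$ for linear rules of fixed dimension. For general classes and $q\le 1/4$, the optimal exponent is exactly $\max\{1/2,\ln N/\ln(N/q)\}$.

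**Index Terms.** Age of Information, adversarial bandit, contextual bandit, policy regret.

## I. Introduction

The Age of Information [2] measures how stale the data at a monitor is. When channel quality is unknown, a scheduler must learn which channel to use while keeping the age small.

For stationary channels this problem was posed as a bandit in [3], and extended to several sources in [4], [5]. Chen, Wang, Wang and Song [1] added side information with a linear model for the success probability. They relate AoI regret to the number of suboptimal channel choices. Their simulations, like those of [3], [5], favor age-dependent policies, which explore at low age and exploit at high age. They prove no guarantee for these policies or for a misspecified model, and they leave time-varying parameters open.

Some time variation has since been treated. Three special non-stationary models are studied in [6]. Wang, Zhang, Cheng and Zhao [7] obtain nearly tight bounds under a sublinear variation budget. Adversarial channels are studied in [8] through competitive ratios.

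The reductions in [1], [4], [7] need a benchmark that uses the best channel in every slot. On arbitrary channels, or under a wrong model, that benchmark cannot be learned. The natural target is then the best rule in a given class. Such a rule is sometimes better and sometimes worse than the learner, so the memory of AoI matters. For losses with memory, batching gives regret $T^{2/3}$ [9]. This rate is optimal for switching costs [10], and even for the maximum or minimum of two consecutive losses [11].

We show that AoI escapes this barrier, and that age dependence is the reason.

1. Redrawing the rule with probability one over the age turns AoI scheduling exactly into a bandit problem without memory (Theorem 1).
2. With two channels, a policy that ignores the latest acknowledgement has worst-case regret $\Omega(T^{2/3}/\ln T)$ (Theorem 2).
3. When success probabilities are bounded below, arbitrary channels have the same minimax regret as i.i.d. channels, up to a universal constant. A $\sqrt T$ bound also holds when only the benchmark channel has bounded outages (Theorem 3).
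4. With side information, $\tilde O(\sqrt T)$ regret is attainable against finite sets of linear rules of fixed dimension. For general classes, the exponent is determined when outages decay at a rate $q\le1/4$ (Theorem 4).

The theorems concern one source. Corollary 1 treats networks with uniformly random source selection. To our knowledge, no $\sqrt T$ AoI regret bound was known for arbitrarily varying channels.

Several tools are borrowed. The coin with bias $1/x$ is that of reservoir sampling [12], and lazy redrawing appears in the shrinking dartboard algorithm [13]. Our base learners are INF [14] and exponential weights [15]. Importance weighting of action strings goes back to [16], and counting those strings is related to the spanning capacity of [17]. Exponents that balance mixing against importance weights arise in off-policy evaluation [18]. Theorem 2 uses the lower bound of [10] and the idea of a hidden switching cost from [11].

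## II. Problem Formulation

### A. System Model

There are $N\ge2$ channels and a known horizon $T$. In slot $t$ the scheduler sees side information $b(t)$ and sends a fresh packet over a channel $n(t)$. Let $f_n(t)=1$ if channel $n$ is OFF in slot $t$, and $f_n(t)=0$ if it is ON. The acknowledgement (ACK) reveals only $f_{n(t)}(t)$.

The *environment* is the array of all $b(t)$ and $f_n(t)$. Its law is arbitrary, and it is independent of the scheduler's private randomness. Let $\mathcal E_t$ be generated by the side information through slot $t$ and all channel states before slot $t$.

**Definition 1.** Let $C\ge1$, $q\in(0,1)$ and $\mu=1-q$. The environment is *$(C,q)$-reliable* if, for all $s,j$ and all $\mathcal E_u$-measurable channel choices $a_u$,
$$
\mathbb E\Big[\prod_{u=s}^{s+j-1}f_{a_u}(u)\,\Big|\,\mathcal E_s\Big]\le Cq^j .
$$

*Remark 1.* The case $C=1$ says that every transmission succeeds with conditional probability at least $\mu$. This is the lower-bound assumption of [1, Theorem 1]. Larger $C$ permits bursts of failures. We assume no stationarity, independence, gap or variation budget. The scheduler knows $C$ and $q$.

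### B. Age of Information

The age evolves as
$$
x(1)=1,\qquad x(t+1)=f_{n(t)}(t)\,x(t)+1. \tag{1}
$$
A *rule* $\pi$ maps $b(t)$ to a channel, written $\pi(t)$. Define
$$
F_{s,j}(\pi)=\prod_{u=s}^{s+j-1}f_{\pi(u)}(u),\qquad W_s(\pi)=\sum_{j=1}^{T-s}F_{s,j}(\pi),
$$
with $F_{s,0}=1$. Thus $W_s(\pi)$ counts the failures of $\pi$ from slot $s$ until its next success, truncated at the horizon. Unrolling (1) gives the total age of a scheduler that always follows $\pi$:
$$
J(\pi)=T+\sum_{s=1}^T W_s(\pi). \tag{2}
$$

### C. Optimization Problem

For a finite class $\Pi$ of at least two rules, the AoI regret is
$$
R(T)=\mathbb E\sum_{t=1}^T x(t)-\min_{\pi\in\Pi}\mathbb E\,J(\pi).
$$
Without side information, $\Pi$ consists of the $N$ fixed channels. For a deterministic environment, the benchmark is the best rule in hindsight.

*Remark 2.* The benchmark runs on its own age process, so $R(T)$ is a policy regret [9]. Equation (2) is additive over slots, but it describes only a scheduler that never changes its rule.

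## III. Problem Resolution

### A. An Exact AoI Identity

Consider the following scheme. In each slot $s$ the scheduler proposes a rule $\pi_s$, using its past observations and fresh randomness. It *adopts* $\pi_s$ with probability $1/x(s)$, using a fresh coin. Otherwise it keeps the rule last adopted.

Let $\sigma(t)\le t$ be the latest adoption slot. The slots with $\sigma(t)=s$ form the *tenure* of $\pi_s$. Put
$$
X_{s,j}=x(s+j)\,\mathbb 1\{\sigma(s+j)=s\}.
$$
Let $\mathcal G_s$ be generated by $\mathcal E_s$ and the scheduler's randomness before slot $s$. Write $\mathbb E_s$ for expectation given $\mathcal G_s$, $\pi_s$ and the entire environment.

**Theorem 1.** *For every environment, every way of proposing rules, and $0\le j\le T-s$,*
$$
\mathbb E_s X_{s,j}=F_{s,j}(\pi_s). \tag{3}
$$
*Consequently,*
$$
\mathbb E\sum_{t=1}^T x(t)=T+\mathbb E\sum_{s=1}^T W_s(\pi_s). \tag{4}
$$
*Both identities remain true if the factors in (1) take values in $[0,1]$.*

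*Proof.* Write $f_i=f_{\pi_s(s+i)}(s+i)$. While $\pi_s$ is in force, the ages are $y_0=x(s)$ and $y_{i+1}=f_iy_i+1$. These numbers are fixed under the conditioning. The event $\sigma(s+j)=s$ requires an adoption in slot $s$ and none in the next $j$ slots. Its probability is
$$
\frac1{y_0}\prod_{i=1}^{j}\Big(1-\frac1{y_i}\Big)
=\frac1{y_0}\prod_{i=1}^{j}\frac{f_{i-1}y_{i-1}}{y_i}
=\frac{F_{s,j}(\pi_s)}{y_j}.
$$
Multiplying by $y_j$ gives (3). Summing $x(t)=\sum_{s\le t}X_{s,t-s}$ over $t$ gives (4). ∎

Compare (4) with (2). The scheduler pays $W_s(\pi_s)$ for its $s$-th proposal, with no interaction between proposals. By (3), the age observed during a tenure provides an unbiased estimate of this loss. The estimate is complete by the time the next rule is adopted, so there is no delay to pay for.

### B. Age-Independent Policy

We next show that the current age cannot be dispensed with. Take $N=2$ and no side information. A policy specifies the probability of $n(t)=1$ given the earlier choices and ACKs. Let $\delta_t$ be the largest change in this probability caused by flipping only the ACK of slot $t-1$. Define the *sensitivity*
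$$
D=\sum_{t=2}^T\delta_t .
$$
We call a policy *age-independent* if $D=0$. Such a policy may know $x(t-1)$, but it does not use $x(t)$. Equivalently, its ACKs arrive one slot late.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all large $T$. For every two-channel policy of sensitivity $D$, there are deterministic success probabilities $\mu_n(t)\ge1/4$, with independent channel states, for which*
$$
R(T)\ge c\,\min\Big\{\frac{T^{2/3}}{\ln T},\ \frac{T}{\sqrt D\,\ln^{3/2}T}\Big\}.
$$
*Some age-independent policy has $R(T)=O(T^{2/3})$ in every $(1,3/4)$-reliable environment.*

The proof is in Appendix B. Regret $O(\sqrt T)$ therefore requires $D=\Omega(T/\ln^3T)$. Small-step learners fall far short of this. For example, loss-based EXP3 with step $\eta$ has $\delta_t\le\eta$.

### C. Age-Dependent Policy

Algorithm 1 combines Theorem 1 with a bandit learner.

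> **Algorithm 1: Age-dependent redrawing**
>
> Set $U(\pi)=0$ for all $\pi\in\Pi$. For $t=1,\dots,T$:
>
> 1. Observe $b(t)$ and toss a coin with bias $1/x(t)$.
> 2. On heads, compute $P_t$ from $U$, draw $\pi_t\sim P_t$, and set $s=t$.
> 3. On tails, add a charge to $U$.
> 4. Transmit over $\pi_s(t)$ and update the age.
>
> **AD-INF** (fixed channels). The distribution $P_t$ minimizes $\langle U,P\rangle-\frac2\eta\sum_n\sqrt{P(n)}$. The charge adds $x(t)/P_s(\pi_s)$ to $U(\pi_s)$.
>
> **AD-EXP** (general rules, depth $L$). Here $P_t(\pi)\propto e^{-\eta U(\pi)}$. If $t-s\le L$, let $A$ be the set of rules that agree with $\pi_s$ in slots $s,\dots,t-1$. The charge adds $x(t)/P_s(A)$ to $U(\pi)$ for every $\pi\in A$.

**Theorem 3.** *Let $\Pi$ be the $N$ fixed channels.*

*(a) In every $(C,q)$-reliable environment, AD-INF with $\eta=\sqrt{\mu^3/(2C^2qT)}$ has*
$$
R(T)\le 6C\sqrt{NqT/\mu^3}.
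$$

*(b) There is a universal $c>0$ such that, if $T\ge4N/(\mu q)$, every policy has $R(T)\ge c\sqrt{NqT/\mu^3}$ on some i.i.d. channels with success probabilities at least $\mu$.*

*(c) Given an integer $H$, a variant of AD-INF has the following guarantee on every deterministic array of channel states. If channel $n^\star$ is never OFF in $H$ consecutive slots, then*
$$
\mathbb E\sum_t x(t)-J(n^\star)\le4\sqrt{NH^3T}+O(N^2H^2\ln^2T).
$$

The proof is in Appendix C. For $C=1$, parts (a) and (b) determine the minimax regret jointly in $N$, $\mu$ and $T$. Part (c) assumes nothing about the other channels, which may be jammed throughout.

### D. Policy with Side Information

Let $\Gamma(j)$ be the largest number of distinct channel strings that $\Pi$ can produce on $j$ values of the side information. Define
$$
V_L=\sum_{j=1}^L j\,\min\{(Nq)^j,\Gamma(j)\},\qquad \alpha=\frac{\ln N}{\ln(N/q)} .
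$$

**Theorem 4.** *(a) In every $(C,q)$-reliable environment, AD-EXP with $\eta=\mu\sqrt{\ln|\Pi|/(2C^3V_LT)}$ has*
$$
R(T)\le\frac{3C^{3/2}}{\mu}\sqrt{TV_L\ln|\Pi|}+\frac{CTq^L}{\mu}. \tag{5}
$$
*For fixed $N,C,q$ and a suitable $L$, this gives the following bounds.*

- *If $Nq<1$, then $R(T)=O(\sqrt{T\ln|\Pi|})$.*
- *If $Nq\ge1$, then $R(T)=O(T^{\alpha}\ln T\sqrt{\ln|\Pi|})$.*
- *Suppose that $\Pi$ consists of the linear rules $\arg\max_n\theta^{\mathsf T}\phi(b_n(t))$, with ties broken by index and $\theta$ in a finite subset of $\mathbb R^d$. For fixed $d$ and any $q$, $R(T)=O(\sqrt{T\ln|\Pi|}\,(\ln T)^{1+d/2})$.*

*(b) Fix $1/N<q\le1/4$ and $\varepsilon>0$. There is a constant $C$ such that, for all large $T$, some class with $\ln|\Pi|=O(\ln T)$ forces every policy to have $R(T)\ge T^{\alpha-\varepsilon}$ in some $(C,q)$-reliable environment.*

The proof is in Appendix D. In the linear case, $b_n(t)$ is the side information of channel $n$ and $\phi$ is any feature map, as in [1]. The true success probabilities may be nonlinear in these features and may change arbitrarily with time.

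Call $\beta$ *achievable* if regret $O(T^\beta)$ is attainable for every fixed $C$ and all classes of size polynomial in $T$. Theorems 3(b) and 4 show that, for $q\le1/4$,
$$
\inf\{\beta:\ \beta\text{ is achievable}\}=\max\Big\{\frac12,\ \frac{\ln N}{\ln(N/q)}\Big\}.
$$
There is thus a phase transition at $Nq=1$. Throughput regret has none, since EXP4 always achieves $O(\sqrt{NT\ln|\Pi|})$ [15].

The upper bounds also apply to a network like that of [1] under randomized source selection [19]. There are $M$ sources with stationary Bernoulli($\lambda$) arrivals, $\lambda>0$, independent of the environment. Each source is taken to have been served in slot 0. In each slot, $p\le\min\{M,N\}$ distinct sources are assigned uniformly at random to $p$ chosen channels. Each sends its latest packet, even if that packet was already delivered. The benchmark uses the same source policy.

**Corollary 1.** *In a $(1,q)$-reliable environment, the sum-AoI regret of this network against the best fixed set of $p$ channels can be made at most*
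$$
6M^{5/2}\sqrt{\tbinom Np\,T/(p\mu)^3}.
$$
*For $p=1$, the linear-rule bound of Theorem 4(a) also holds, with a constant depending on $M$.*

*Proof.* Let the channel policy ignore arrivals and source identities. The age of a source is the time since its last successful transmission plus the age of the packet then sent. The mean of the second term does not depend on the channel policy.

Let $S(t)$ be the number of successes in slot $t$. Given the environment and the channel choices, the first term has mean $y(t)$, where $y(1)=1$ and
$$
y(t+1)=(1-S(t)/M)\,y(t)+1 .
$$
The scheduler can compute $y$. This is (1), with sets of $p$ channels as actions and with factors in $[0,1]$ of conditional mean at most $1-p\mu/M$. The proofs of Theorems 3(a) and 4(a) allow such factors. Run Algorithm 1 on $y$ and multiply its regret by $M$. ∎

## IV. Numerical Example

An exact calculation shows why a threshold on the age does not replace the probability $1/x$. Take two channels and frames of three slots, with both channels ON in the third slot. The table gives two patterns for the first two slots. The channels exchange roles in alternate frames, so they are equally good.

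Proposals are fair coin tosses. They are always adopted at age 1, and adopted with probability $r$ at age 2. A frame has total age 3, 4 or 6 when it contains zero, one or two failures.

| Channel 1 | Channel 2 | Either fixed channel, per frame | Redrawing scheduler, per frame |
|---|---|---|---|
| ON, ON | OFF, OFF | $9/2$ | $19/4-r/2$ |
| ON, OFF | OFF, ON | $4$ | $15/4+r/2$ |

Redrawing only at age 1 ($r=0$) loses $1/4$ per frame on the first pattern. Redrawing in every slot ($r=1$) loses $1/4$ per frame on the second. Only $r=1/2$ avoids linear regret on both.

## V. Conclusion

Redrawing with probability one over the age removes the memory from AoI scheduling. Under a lower bound on the success probabilities, it makes arbitrary channels no harder than i.i.d. channels in the minimax sense. Policies that do not use the current age cannot match this rate.

Some questions remain. Our network result does not cover source policies that react to ACKs, such as Max-Age and Max-Weight. The bound for linear rules is exponential in $d$. When $Nq>1$, the exact exponent for general classes is open if $q>1/4$ or if $C$ is fixed to 1.

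## Appendix A: Common Estimates

The following bounds are standard [14], [15]. We prove the first because we need it with deletions.

**Lemma 1.** *Let $\ell_1,\ell_2,\dots$ be nonnegative vectors, and let $P_s$ be computed from $U=\sum_{r<s}\ell_r$.*

*(i) For the INF update, even if channels are deleted between rounds, every undeleted channel $n$ satisfies*
$$
\sum_s\big(\langle P_s,\ell_s\rangle-\ell_s(n)\big)\le\frac{2\sqrt N}\eta+\eta\sum_{s,i}P_s(i)^{3/2}\ell_s(i)^2 .
$$

*(ii) For exponential weights, every rule $\pi$ satisfies*
$$
\sum_s\big(\langle P_s,\ell_s\rangle-\ell_s(\pi)\big)\le\frac{\ln|\Pi|}\eta+\frac\eta2\sum_{s,\pi'}P_s(\pi')\ell_s(\pi')^2 .
$$

*Proof of (i).* Let $\Phi_s$ be the objective minimized by $P_s$. For feasible $P$, put $u_i=\sqrt{P_s(i)}-\sqrt{P(i)}$. Optimality of $P_s$ gives
$$
\Phi_s(P)-\Phi_s(P_s)\ge\sum_i \frac{u_i^2}{\eta\sqrt{P_s(i)}} .
$$
Also $P_s(i)-P(i)\le2\sqrt{P_s(i)}\,u_i$. Optimizing each $u_i$ yields
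$$
\Phi_s(P)+\langle P,\ell_s\rangle\ge\Phi_s(P_s)+\langle P_s,\ell_s\rangle-\eta\sum_iP_s(i)^{3/2}\ell_s(i)^2 .
$$
Deletions only increase the next minimum. Now telescope. The first minimum is $-2\sqrt N/\eta$, and the last is at most $\sum_s\ell_s(n)$. ∎

For Algorithm 1, define $P_s$ and a proposal $\pi_s\sim P_s$ in every slot, using the charges made before that slot. This does not change the algorithm. Let $\ell_s(\pi)$ be the total charge to $\pi$ during the tenure of $\pi_s$.

If $\pi_s$ is adopted, all earlier tenures have ended, so $P_s$ is computed from $\sum_{r<s}\ell_r$. If it is not adopted, then $\ell_s=0$. Hence Lemma 1 holds on every sample path, with the sums taken over all slots.

The age grows by at most one per slot. So (3) gives, for $j\le k$,
$$
\mathbb E_s[X_{s,j}X_{s,k}]\le(x(s)+j)\,F_{s,k}(\pi_s). \tag{6}
$$
In a $(C,q)$-reliable environment, (3) also gives
$$
\mathbb E\,x(t)=\sum_{s\le t}\mathbb E\,F_{s,t-s}(\pi_s)\le C/\mu. \tag{7}
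$$

## Appendix B: Proof of Theorem 2

We use the following result of Dekel, Ding, Koren and Peres [10, Theorem 2 and its construction]. For $T'\ge6$, there are random losses in $[0,1]$ for two arms, with a random arm $\chi$ whose loss is minimal in every round. For every bandit player, the expected excess loss over $\chi$ plus the expected number of switches is at least $T'^{2/3}/(100\log_2T')$. The first round counts as a switch.

Take $T'=BT$ for an integer $B\ge1$. Average the losses over blocks of $B$ rounds, obtaining $g_n(t)\in[0,1]$ for $t\le T$. For a bandit player on $g$, let
$$
G=\sum_t\big(g_{n(t)}(t)-g_\chi(t)\big),
$$
and let $S$ count its switches. Repeating each of its actions $B$ times gives a player for the original losses. Therefore
$$
\mathbb E G+\frac{\mathbb E S+1}{B}\ge\frac{T^{2/3}B^{-1/3}}{100\log_2(BT)}. \tag{8}
$$

**The channels.** Put $w_n(t)=(1+g_n(t))/4$, $\kappa^2=1/(64B)$, $v_1=1$ and $v_2=-1$. Draw independent fair signs $\xi_0,\dots,\xi_T$. Given $g$ and $\xi$, the states are independent, and channel $n$ fails in slot $t$ with probability
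$$
w_n(t)\,(1+\kappa v_n\xi_t)(1-\kappa v_n\xi_{t-1})\le\tfrac34 .
$$
A bandit player on $g$ can draw $\xi$ itself and simulate the ACKs. So (8) applies to the scheduler's choices.

**The hidden switching cost.** Condition on $(g,\chi)$, and implement the policy with one independent uniform variable per slot. The total age is $T$ plus the number of pairs $(s,j)$, $1\le j\le T-s$, such that the transmissions in slots $s,\dots,s+j-1$ all fail.

Fix $s$. Condition further on all the uniform variables, on $\xi_0,\dots,\xi_{s-1}$, and on the states before $s$. This determines the channels $a_s=n(s),a_{s+1},\dots$ that the policy would use if it kept failing. Averaging over the remaining signs, the probability of $j$ failures is $(1-\kappa v_{n(s)}\xi_{s-1})Y_{s,j}$, where
$$
Y_{s,j}=\prod_{u=s}^{s+j-1}w_{a_u}(u)\prod_{u=s+1}^{s+j-1}\big(1-\kappa^2v_{a_{u-1}}v_{a_u}\big).
$$
Let $Y^\star_{s,j}$ be this expression with $a\equiv\chi$. It is the probability of $j$ failures on channel $\chi$. Factorwise comparison gives $Y_{s,j}\ge Y^\star_{s,j}$, and $Y^\star_{s,j}\le2^{-j}$. So the pair $(s,j)$ contributes to the regret against $\chi$ at least
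$$
(1-\kappa)\,\mathbb E[Y_{s,j}-Y^\star_{s,j}]-\kappa\,2^{-j}\big|\mathbb E[v_{n(s)}\xi_{s-1}]\big|. \tag{9}
$$

The sign $\xi_{s-1}$ affects $n(s)$ only through the ACK of slot $s-1$. Flipping the sign changes the failure probability in that slot by at most $2\kappa$. Flipping the ACK changes the conditional mean of $v_{n(s)}$ by at most $2\delta_s$. Hence $|\mathbb E[v_{n(s)}\xi_{s-1}]|\le2\kappa\delta_s$, with $\delta_1=0$. The negative terms in (9) sum to at most $2\kappa^2D$.

For $j=1$, the differences $Y_{s,1}-Y^\star_{s,1}$ sum to at least $(G-1)/4$. For $j=2$, the difference is at least $\kappa^2/8$ whenever $a_{s+1}\ne a_s$. By the definition of sensitivity,
$$
\mathbb P(a_{s+1}\ne a_s)\ge\mathbb P(n(s+1)\ne n(s))-\delta_{s+1}.
$$
All other differences are nonnegative. Averaging over $(g,\chi)$, the regret against $\chi$ is at least
$$
\frac78\Big[\frac{\mathbb EG-1}4+\frac{\kappa^2}8(\mathbb ES-1-D)\Big]-2\kappa^2D
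\ \ge\ \frac{c_1T^{2/3}B^{-1/3}}{\log_2(BT)}-\frac DB-1,
$$
by (8), where $c_1>0$ is universal.

Choose $B=\max\{1,\lceil c_2(D\ln T)^{3/2}/T\rceil\}$ with $c_2$ a large constant. Since $D\le T$, we have $B\le T$ for large $T$. The term $D/B$ is then at most half of the first term, and the claimed bound follows. Some realization of $(g,\chi,\xi)$ attains at least this average.

**The upper bound.** Use batching [9], with blocks of $B=\lceil T^{1/3}\rceil$ slots and one channel per block. The loss of a block is the total age it would accumulate if it began at age 1. This loss does not depend on the block's last ACK, so $D=0$. Its conditional second moment is at most $2B^2/\mu^2$.

Lemma 1(i) with importance-weighted losses gives regret $O(\sqrt{BT})$ in block losses. The scheduler's true age exceeds its block loss by at most $1/\mu^2$ per block in expectation. The benchmark's true age is at least its block loss. The total regret is $O(\sqrt{BT}+T/B)=O(T^{2/3})$. ∎

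## Appendix C: Proof of Theorem 3

**Part (a).** Put $Z_s=\sum_{j\ge1}X_{s,j}$, so that $\ell_s(n)=Z_s\mathbb 1\{\pi_s=n\}/P_s(n)$. By (3),
$$
\mathbb E\,\ell_s(n)=\mathbb E\,W_s(n),\qquad \mathbb E\langle P_s,\ell_s\rangle=\mathbb E\,W_s(\pi_s).
$$
By (2) and (4), the left side of Lemma 1(i) has expectation equal to the AoI regret against $n$.

By (6) and reliability,
$$
\mathbb E[Z_s^2\mid\mathcal G_s,\pi_s]\le2C\sum_{1\le j\le k}(x(s)+j)q^k=\frac{2Cq}{\mu^2}\Big(x(s)+\frac1\mu\Big).
$$
Using $\sum_n\sqrt{P_s(n)}\le\sqrt N$ and (7), we obtain
$$
\mathbb E\sum_nP_s(n)^{3/2}\ell_s(n)^2\le4C^2q\sqrt N/\mu^3 .
$$
Thus $R(T)\le2\sqrt N/\eta+4\eta C^2qT\sqrt N/\mu^3$. At the stated $\eta$, this equals $4\sqrt2\,C\sqrt{NqT/\mu^3}$.

**Part (b).** Let $\Delta=\frac18\sqrt{N\mu q/T}\le\mu q/16$. A uniformly chosen channel $\chi$ has success probability $\mu^\star=\mu+\Delta$, and the others have $\mu$.

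Compare with the environment in which all channels have success probability $\mu$, as in [15]. Each use of $\chi$ contributes at most $2\Delta^2/(\mu q)$ to the Kullback–Leibler divergence. By the Pinsker and Jensen inequalities, the total variation distance averaged over $\chi$ is at most $\sqrt{\Delta^2T/(N\mu q)}=1/8$. Hence $\mathbb P(n(t)\ne\chi)\ge3/8$ for every $t$.

Put $h=1/(8\mu^\star)$. For $t\ge h$, the event $x(t)<h$ requires a success in one of fewer than $h$ given slots, so it has probability at most $1/8$. Therefore
$$
\mathbb E[x(t)\mathbb 1\{n(t)\ne\chi\}]\ge h/4 .
$$
Unrolling the expectation of (1) shows that the regret against $\chi$ equals
$$
\Delta\sum_{t<T}\mathbb E[x(t)\mathbb 1\{n(t)\ne\chi\}]\;\frac{1-(1-\mu^\star)^{T-t}}{\mu^\star}.
$$
We have $T\ge8/\mu$. There are at least $T/4$ slots in $[T/4,3T/4]$, and each satisfies $t\ge h$ and $(1-\mu^\star)^{T-t}\le1/2$. The regret is thus at least $T\Delta/(256\mu^{\star2})$. Since $\mu^\star\le17\mu/16$, the claim follows.

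**Part (c).** Run AD-INF with $\eta=(H^3T)^{-1/2}$ on an internal age $\tilde x$. It follows (1), with one exception. If a channel fails in all of the first $H$ slots of its tenure, delete it and reset $\tilde x$ to 1. Channel $n^\star$ is never deleted, so there are at most $N-1$ artificial resets.

In the proof of Theorem 1, this replaces the factor in the $H$-th slot of a tenure by zero. So (3) and (6) hold for $\tilde x$, with $F_{s,j}\mathbb 1\{j<H\}$ in place of $F_{s,j}$. This truncation leaves $W_s(n^\star)$ unchanged. It also gives $\mathbb E\tilde x(s)\le H$ and
$$
\mathbb E[Z_s^2\mid\mathcal G_s,\pi_s]\le H^2(\tilde x(s)+H).
$$
As in part (a),
$$
\mathbb E\sum_t\tilde x(t)-J(n^\star)\le\frac{2\sqrt N}\eta+2\eta\sqrt N\,H^3T=4\sqrt{NH^3T}.
$$

It remains to compare $x$ with $\tilde x$. Cut time into cycles at the resets of $\tilde x$, and let $Y$ be the longest cycle length. True inter-delivery intervals are obtained by joining cycles at no more than $N-1$ places. Each pair of cycles in the same interval adds the product of their lengths to the total age. Hence
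$$
\sum_t(x(t)-\tilde x(t))\le\tbinom N2Y^2 .
$$

Suppose that $\tilde x(t)=y\ge H$. Unless another rule is adopted first, the cycle ends within $H$ slots. The probability that no adoption intervenes is at least
$$
\prod_{i=1}^{H-1}\Big(1-\frac1{y+i}\Big)=\frac y{y+H-1}\ge\frac12 .
$$
So a given cycle is longer than $(k+1)H$ with probability at most $2^{-k}$. Take $k=\lceil3\log_2T\rceil$ and a union bound over at most $T$ cycles. This gives $\mathbb EY^2\le(k+1)^2H^2+1$, which proves (c). ∎

## Appendix D: Proof of Theorem 4

**Part (a).** Let $A_{s,j}(\pi)$ be the set of rules that agree with $\pi$ in slots $s,\dots,s+j-1$. Then
$$
\ell_s(\pi)=\sum_{j=1}^{\min\{L,T-s\}}X_{s,j}\,\frac{\mathbb 1\{\pi_s\in A_{s,j}(\pi)\}}{P_s(A_{s,j}(\pi))}.
$$
The function $F_{s,j}$ is constant on $A_{s,j}(\pi)$. By (3), given $\mathcal G_s$ and the environment, $\ell_s(\pi)$ has mean $\sum_{j=1}^{\min\{L,T-s\}}F_{s,j}(\pi)$. This is at most $W_s(\pi)$. The omitted terms cost the scheduler at most $Cq^L/\mu$ per slot in expectation.

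The sets $A_{s,j}(\pi)$ decrease with $j$. Under the same conditioning, (6) bounds the mean of $\sum_\pi P_s(\pi)\ell_s(\pi)^2$ by
$$
2\sum_{1\le j\le k\le L}(x(s)+j)\sum_\pi\frac{P_s(\pi)F_{s,k}(\pi)}{P_s(A_{s,j}(\pi))},
$$
where terms beyond the horizon are dropped.

Now condition on $\mathcal G_s$ and $\mathcal E_{s+j}$. Reliability bounds the mean of $F_{s,k}$ by $Cq^{k-j}F_{s,j}$. The remaining sum
$$
\sum_\pi \frac{P_s(\pi)F_{s,j}(\pi)}{P_s(A_{s,j}(\pi))}
$$
adds $F_{s,j}$ once for each distinct channel string. It is at most $\Gamma(j)$. Its mean given $\mathcal G_s$ is also at most $C(Nq)^j$, by summing over all $N^j$ strings. With (7),
$$
\mathbb E\sum_\pi P_s(\pi)\ell_s(\pi)^2\le\frac{2C^2}\mu\sum_{j=1}^L\Big(\frac C\mu+j\Big)\min\{(Nq)^j,\Gamma(j)\}\le\frac{4C^3V_L}{\mu^2}.
$$
Lemma 1(ii), together with (2) and (4), now gives (5).

If $Nq<1$, take $L=T$. Then $V_L$ is bounded.

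If $Nq\ge1$, take $L=\lceil\ln T/\ln(N/q)\rceil$. Then $V_L\le L^2(Nq)^L$. Both $\sqrt{T(Nq)^L}$ and $Tq^L$ are at most $N^L\le NT^\alpha$.

For linear rules, a string of length $j$ is determined by the signs of $m=j\binom N2$ linear forms in $\theta$. A hyperplane arrangement of this size has at most $\sum_{i\le d}2^i\binom mi\le(2m+1)^d$ faces. Hence $\Gamma(j)\le(jN^2)^d$. Take $L=\lceil\ln T/\mu\rceil$.

**Part (b).** Choose an integer $r$ so large that $N'=3^{-1/r}N>1$ and
$$
\alpha'=\frac{\ln N'}{\ln(N'/q)}>\alpha-\frac\varepsilon2 .
$$
Let $L$ be the smallest multiple of $r$ with $(N'/q)^L\ge T$. The side information in slot $t$ consists of independent uniform channel indices $z_1(t),\dots,z_K(t)$. Rule $w$ uses channel $z_w(t)$. We choose $K$ below.

*The environments.* Divide time into $m=\lfloor T/(L+1)\rfloor$ independent frames of $L+1$ slots. All channels are ON in the last slot of each frame and in any leftover slots. Split the first $L$ slots of a frame into groups of $r$.

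Under the null law $\mathbb P_0$, the groups are independent of each other and of $z$. With probability $(2q)^r$ a group is *noisy*, and all its channel states are independent fair bits. Otherwise all channels share one failure pattern, uniform on $\{0,1\}^r\setminus\{1^r\}$.

Every causal channel selection then sees the same pattern law $Q_r$ in a group. It satisfies $Q_r(1^r)=q^r$, and $Q_r(y)\ge2^{-r-1}$ for all other $y$. Since $4q\le1$,
$$
\sum_{y\in\{0,1\}^r}\frac{q^{2r}}{Q_r(y)}\le q^r+2\cdot4^rq^{2r}\le3q^r. \tag{10}
$$
Let $Q$ be the product of the laws $Q_r$ over a frame.

Under $\mathbb P_w$, each frame has the following density relative to $\mathbb P_0$:
$$
1-\mathbb 1\{\text{all groups are noisy}\}\prod_{i=1}^L\big(2f_{z_w(i)}(i)-1\big).
$$
Integrating out the states in slot $L$ gives 1. So $z$ and the states in the first $L-1$ slots keep their null law.

A run of $j$ failures lies within one frame. It covers at least $j/r-2$ whole groups among the first $L-1$ slots, and each fails entirely with conditional probability $q^r$. Hence $\mathbb P_w$ is $(q^{-2r},q)$-reliable.

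*One frame.* Include the scheduler's private randomness in its history, and reveal the side information of each frame at its start. This can only help the scheduler. Let $a(y)$ be the channel string it uses when it observes $y\in\{0,1\}^L$. Given the history and $z$, it observes $y$ with probability $Q(y)$ under $\mathbb P_0$. Under $\mathbb P_w$ the probability is
$$
Q(y)-q^L\,\mathbb 1\{a(y)=z_w\}\prod_{i=1}^L(2y_i-1), \tag{11}
$$
because a product of fair signs has mean zero if any factor is unobserved.

The total age $A(y)$ of the frame lies in $[0,(L+1)^2]$. It is a multilinear polynomial in which $y_1\cdots y_L$ has coefficient 1. Therefore $\sum_yA(y)\prod_i(2y_i-1)=1$. Writing $\bar A=\sum_yQ(y)A(y)$, rule $w$ has expected cost $\bar A-q^L$ per frame under $\mathbb P_w$.

*Few rules can be tested.* Let $\rho_w(y)$ be the probability over $z$ that $a(y)=z_w$, given the history before the frame. Call $w$ *targeted* in the frame if $\rho_w(y)>2N^{-L}$ for some $y$.

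For a fixed $y$ and any set $I$ of rules,
$$
\sum_{w\in I}\rho_w(y)\le\mathbb E\max_a\#\{w\in I:z_w=a\}\le|I|N^{-L}+\sqrt{|I|}.
$$
The last step holds because the variances of the $N^L$ counts sum to at most $|I|$. Thus at most $N^{2L}$ rules exceed the threshold for each $y$. At most $(2N^2)^L$ rules are targeted per frame.

Let $\tau_w$ be the first frame in which $w$ is targeted. In a frame where $w$ is not targeted, (10) and (11) bound the conditional $\chi^2$-divergence of the observations under $\mathbb P_w$ from those under $\mathbb P_0$ by
$$
\sum_y\rho_w(y)\frac{q^{2L}}{Q(y)}\le2N^{-L}(3q^r)^{L/r}=2(q/N')^L\le\frac2T .
$$
So the likelihood ratio of the observations before frame $\min\{\tau_w,m+1\}$ has second moment at most $(1+2/T)^m\le e^2$ under $\mathbb P_0$. These observations determine the event $\{\tau_w\le m\}$. The Cauchy–Schwarz and Jensen inequalities give
$$
\frac1K\sum_w\mathbb P_w(\tau_w\le m)\le e\sqrt{\frac1K\sum_w\mathbb P_0(\tau_w\le m)}\le e\sqrt{\frac{T(2N^2)^L}K}.
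$$
Since $L=O(\ln T)$, we can choose $K=T^{O(1)}$ so that the right side is at most $q^L/(4(L+1)^2)$. Fix a rule $w$ for which $\mathbb P_w(\tau_w\le m)$ is at most this value.

*The regret.* By (11), in a frame where $w$ is not targeted, the scheduler's conditional expected cost is at least
$$
\bar A-2(2q/N)^L(L+1)^2\ge\bar A-q^L/4
$$
for large $T$, since $N\ge5$. In a targeted frame its cost is at least $\bar A-(L+1)^2$. Its expected cost per frame is therefore at least $\bar A-q^L/2$.

Minimality of $L$ gives $q^L\ge q^rT^{\alpha'-1}$. Under $\mathbb P_w$ we conclude that
$$
R(T)\ge mq^L/2=\Omega(T^{\alpha'}/\ln T),
$$
which exceeds $T^{\alpha-\varepsilon}$ for large $T$. ∎

## References

[1] Y. Chen, J. Wang, X. Wang, and J. Song, "Age of information optimization in multi-channel network with sided information," arXiv:2212.07114, 2022.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

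[3] S. Fatale, K. Bhandari, U. Narula, S. Moharir, and M. K. Hanawal, "Regret of age-of-information bandits," arXiv:2001.09317, 2020.

[4] E. U. Atay, I. Kadota, and E. Modiano, "Aging wireless bandits: Regret analysis and order-optimal learning algorithm," in *Proc. WiOpt*, 2021.

[5] A. Prasad, V. Jain, and S. Moharir, "Decentralized age-of-information bandits," arXiv:2009.12961, 2020.

[6] Z. Song et al., "Regret of age-of-information bandits in nonstationary wireless networks," *IEEE Wireless Commun. Lett.*, 2022, doi:10.1109/LWC.2022.3205316.

[7] X. Wang, J. Zhang, X. Cheng, and Y. Zhao, "Regret for age-of-information scheduling under non-stationary channels," arXiv:2611.39560, 2026.

[8] S. Banerjee, R. Bhattacharjee, and A. Sinha, "Fundamental limits of age-of-information in stationary and non-stationary environments," arXiv:2001.05471, 2020.

[9] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," in *Proc. ICML*, 2012.

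[10] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *Proc. ACM STOC*, 2014, arXiv:1310.2997.

[11] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Online learning with composite loss functions," in *Proc. COLT*, 2014.

[12] J. S. Vitter, "Random sampling with a reservoir," *ACM Trans. Math. Softw.*, vol. 11, no. 1, 1985.

[13] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010.

[14] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

[15] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, 2002.

[16] M. Kearns, Y. Mansour, and A. Y. Ng, "Approximate planning in large POMDPs via reusable trajectories," in *Proc. NIPS*, 1999.

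[17] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro, "When is agnostic reinforcement learning statistically tractable?" arXiv:2310.06113, 2023.

[18] Y. Hu and S. Wager, "Off-policy evaluation in partially observed Markov decision processes under sequential ignorability," *Ann. Statist.*, vol. 51, no. 4, 2023.

[19] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," *IEEE Trans. Mobile Comput.*, vol. 20, no. 3, 2021.
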